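# Correlation Clustering with Arbitrary Weights Takes Θ(log log n) Passes in Dynamic Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering asks for a partition of a signed graph that contradicts as little edge weight as possible. For unit weights, one pass over a dynamic stream and $O(n\operatorname{polylog} n)$ space give a constant approximation. For arbitrary weights, one pass requires quadratic space for any finite approximation. We determine how many passes remove this obstacle. We give a polynomial-time, $O(n\operatorname{polylog} n)$-space algorithm that makes $O(\log\log n)$ passes and achieves the offline $O(\log n)$ approximation up to a factor of $O((\log\log n)^2)$. With $O((\log\log n)^3)$ passes the extra factor disappears. We also show that every polylogarithmic approximation in this space needs $\Omega(\log\log n)$ passes. The algorithms extend to minimum multicut with any number of terminal pairs, and to MapReduce.

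We replace the positive edges by a tree, and the tree by a distribution over random subtrees. These subtrees nearly preserve every feasible flow, yet their leaves are only weakly correlated. This lets us simulate many iterations of a primal-dual algorithm from one small sample of the negative edges.

## 1 Introduction

Correlation clustering is due to Bansal, Blum, and Chawla (2004). We are given a graph $G$ on a set $V$ of $n$ nodes, with a weight $w_{uv}$ on each pair. Let $E^+$ and $E^-$ be the pairs of positive and of negative weight. A partition $\mathcal C$ of $V$ pays for the positive edges that it cuts and the negative edges that it does not:

$$\mathsf{disagree}(G,\mathcal C)=\sum_{uv\in E^+\text{ cut}}w_{uv}+\sum_{uv\in E^-\text{ not cut}}|w_{uv}|.$$

The minimum over all partitions is $\textsf{min-disagree}(G)$. For arbitrary weights, the problem is equivalent to minimum multicut and has a polynomial-time $O(\log n)$-approximation (Charikar, Guruswami, and Wirth, 2005; Demaine et al., 2006).

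**Correlation Clustering in Data Streams.** Ahn, Cormode, Guha, McGregor, and Wirth (2015) studied which offline guarantees survive in *semi-streaming* space, that is, $\tilde O(n)=O(n\operatorname{polylog} n)$ bits. For weights $\pm1$ they obtained a 3-approximation in $O(\log\log n)$ passes. That case now has one-pass algorithms (Assadi and Wang, 2022; Cambus et al., 2024; Assadi, Khanna, and Putterman, 2025).

For arbitrary weights, Ahn et al. gave a one-pass $O(\log n)$-approximation that stores every negative edge. They also proved that one pass needs $\Omega(n^2)$ bits just to test whether the optimum is zero. Their multipass lower bound, $\Omega(n/p)$ bits for $p$ passes, leaves room for a semi-streaming algorithm. Dong et al. (2025) obtain $\tilde O(n)$ space, but only with a predictor that supplies a good fractional solution. Recent sketches for the cost of a general clustering still pay for each negative edge (Liu et al., 2026).

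One can attack the multicut LP by sampling and reweighting constraints (Clarkson, 1995; Assadi, 2024). With $\tilde O(n)$ space, the standard analysis gains a polylogarithmic factor per pass, which leads to about $\log n/\log\log n$ passes. Faster algorithms are known when $E^+$ is a star, where the problem is essentially vertex cover. That case takes $O(\log\log n)$ rounds of MapReduce (Ghaffari et al., 2018; Ghaffari, Jin, and Nilis, 2020). Assadi, Behnezhad, Konrad, Naidu, and Sundaresan (2025) observe that $O(\log\log n)$ dynamic passes suffice for unweighted vertex cover, and they prove that $\Theta(\log\log n)$ passes is optimal for approximate matching.

**Computational Model.** We use the dynamic model of Ahn et al. Weights are integers of magnitude $\operatorname{poly}(n)$, and absent edges have weight zero. Each update inserts or deletes an edge and states its weight. A pair carries at most one edge at a time. Our space bounds include all computation between and after the passes. Logarithms are to base 2, and $n$ is assumed to be large.

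### 1.1 Our Results

Table 1 lists the bounds.

| Section | Passes | Space Bound | Approximation Factor |
|---|---|---|---|
| Ahn et al. (2015) | $1$ | $\tilde O(n+\lvert E^-\rvert)$ | $O(\log n)$ |
| 4.1 | $O(\log\log n)$ | $\tilde O(n)$ | $O(\log n\,(\log\log n)^2)$ |
| 4.1 | $O((\log\log n)^3)$ | $\tilde O(n)$ | $O(\log n)$ |
| 4.2 | $3j+3$ | $\tilde O(n^{1+(63/64)^j})$ | $O(\log n\,(\log\log n)^2)$ |
| 5 | $p$ | $\Omega(n^{1+64^{-p}}/(\alpha p^2))$ | $\alpha$ |

*Table 1: Results for min-disagree with arbitrary weights in dynamic streams.*

**Algorithms.** For every $1\le k\le(\log\log n)^2$, we give a polynomial-time semi-streaming algorithm with $O(k\log\log n)$ passes and approximation factor $O(\log n\,(\log\log n)^2/k)$ (Theorem 7). The same bounds hold for multicut when the terminal pairs are themselves inserted and deleted, and for rounds of MapReduce with $\tilde O(n)$ memory per machine (Corollary 9). We have not optimized the running time or the polylogarithmic factor in the space, and both are large.

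**Lower Bounds.** For any constant $\epsilon>0$, a semi-streaming $2^{(\log n)^{1-\epsilon}}$-approximation needs $\Omega(\log\log n)$ passes over a dynamic stream. This holds even with unbounded time and weights in $\{-1,0,1\}$ (Theorem 10). Thus polylogarithmic approximation takes $\Theta(\log\log n)$ passes, and with $p$ passes the space it takes is $n^{1+2^{-\Theta(p)}}$, up to polylogarithmic factors. We do not know whether the factor $O(\log n)$ itself can be reached in $O(\log\log n)$ passes.

### 1.2 Techniques and Roadmap

The $O(\log\log n)$-pass algorithm of Ahn et al. simulates many steps of a process on a random induced subgraph. So does *round compression* (Czumaj et al., 2018; Ghaffari et al., 2018). This works because the state of a node depends only on its neighbors. With arbitrary weights, the cost of separating one node depends on what is done with many others. Even when $E^+$ is a tree, a node shares capacity with other nodes at every scale.

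In Section 2 we reduce to a tree, using the decomposition of Räcke (2008), and we sample random subtrees called *blocks*. The sampling resembles the rounding of Garg, Konjevod, and Ravi (2000), but an edge survives with probability proportional to the $3/4$ power of its bottleneck capacity. Since the exponent is below 1, sampling errors decay on the way up the tree, and loads have exponential tails. Since it is not too small, leaves are only weakly correlated.

In Section 3 we run the online primal-dual method (Alon et al., 2006; Buchbinder and Naor, 2009) inside *every possible* block. Blocks interact only through $\tilde O(n)$ counters, and three passes suffice to compute these. In Section 4 we show that one such phase reduces the number of relevant negative edges from about $n\Delta$ to about $n\Delta^{63/64}$. A single dual solution pays for all the phases.

Section 5 proves the lower bound by adapting the hard distribution of Assadi, Behnezhad, Konrad, Naidu, and Sundaresan (2025).

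## 2 Basic Data Structures

We use two standard linear sketches. Each takes one pass and polynomial time, and succeeds with high probability.

* *Sparsification* (Ahn, Guha, and McGregor, 2012). In $\tilde O(n)$ space we obtain a graph $H$ with $\tilde O(n)$ edges. Every cut has weight in $H$ between one and two times its weight in $(V,E^+)$.
* *Sparse recovery* (see Cormode and Firmani, 2014). Fix a property of weighted edges before the pass. If at most $s$ edges have it, then $O(s\operatorname{polylog}n)$ space suffices to recover them all. A counter detects when there are more.

### 2.1 First Data Structure: Decomposition Tree

Let $T$ be a rooted tree with leaf set $V$ and edge capacities $c_e$. We identify each edge with its lower endpoint, and write $V_e$ for the set of leaves below it. Call each $uv\in E^-$ a *demand*, with *penalty* $|w_{uv}|$. A set $B$ of tree edges *cuts* the demand if it meets the $u$–$v$ path. Let $\operatorname{cost}(B)$ be $c(B)$ plus the penalties of the demands that $B$ does not cut.

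**Lemma 1** (after Räcke, 2008). *In one pass, $\tilde O(n)$ space and polynomial time, we can construct a tree $T$ of depth at most $h=\Theta(\log n)$ such that, with probability at least $9/10$:*

1. *For every $B$, the components of $T-B$ partition $V$ with at most $\operatorname{cost}(B)$ disagreement.*
2. $\min_B\operatorname{cost}(B)=O(\log n)\cdot(\textsf{min-disagree}(G)+1/n)$.

Appendix A checks that Räcke's construction fits in the stated space.

**Normalization.** Let $N=nh$. We try in parallel all powers of two $\Lambda$ between $1/n$ and $\operatorname{poly}(n)$. In the analysis, $\Lambda$ is the smallest of them that is at least $\min_B\operatorname{cost}(B)$. Multiply all capacities and penalties by $N/\Lambda$. Then add $|V_e|$ to each $c_e$, and round it up to a power of 16. These last two changes only raise costs. Since $\sum_e|V_e|\le N$, we now have

$$c_e\ge |V_e|\ \text{ for all } e,\qquad \operatorname{cost}(B^*)\le 32N\ \text{ for some } B^*. \tag{1}$$

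**Ports.** The path of a demand splits into two *halves*, each running from a leaf up to one of its ancestors. There are at most $N$ such upward paths. A *port* $a$ is a copy of an upward path $P_a$, and several ports may share a path. For a nonnegative vector $\phi$ on ports, write $|\phi|=\sum_a\phi_a$ and $\phi(e)=\sum_{a:e\in P_a}\phi_a$.

**Lemma 2.** *Let $X$ be a set of ports with prices $d_a\in[0,\infty]$. Then*

$$\min_B\Big(c(B)+\sum_{a\in X:\,P_a\cap B=\emptyset}d_a\Big)=\max\big\{|\phi| : \phi\in\mathbb R^X,\ 0\le\phi_a\le d_a,\ \phi(e)\le c_e\big\}.$$

*A minimizer can be found in polynomial time and $\tilde O(n+|X|)$ space.*

*Proof.* The incidence matrix of directed paths in a directed tree is a network matrix, and so it is totally unimodular. The equality is therefore LP duality. To find $B$, use a dynamic program whose state is a tree edge together with the depth of the nearest edge of $B$ above it, if any. There are $O(nh^2)$ states. ∎

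### 2.2 Second Data Structure: Random Blocks

Fix a set of ports and a power of 16, $\kappa\ge1$. Attach each port $a$ as a new child of the leaf where $P_a$ starts, and set $c_a=\kappa$. Give the root capacity $C$, the least power of 16 that is at least $n$. For a node $v$ of this extended tree, let $\hat c_v$ be the smallest capacity among $v$ and its ancestors. Define

$$q_v=(\hat c_v/C)^{3/4},\qquad s_v=c_v/q_v,\qquad A=4\ln(16h).$$

Keep each non-root node $v$ independently with probability $q_v/q_{\operatorname{parent}(v)}$. The *block* $R$ is the component of the root among the kept nodes. Thus $\Pr(v\in R)=q_v$. We think of $s_v$ as the capacity of $v$ within a block. The letter $e$ always denotes an edge of the original tree $T$.

The first lemma says that a feasible flow, rescaled to a block, almost fits in the capacities $As_e$.

**Lemma 3.** *Suppose that $0\le\phi_a\le\kappa$ for all $a$, and $\phi(e)\le c_e$ for all $e$. Let $\Phi_e=\sum_{a\in R:\,e\in P_a}\phi_a/q_a$. Then*

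$$\sum_e\mathbb E\big[(\Phi_e-As_e)^+\big]\le|\phi|/8 .$$

*Proof.* Fix $e$ and ignore all ports whose paths avoid $e$. Let $v$ be $e$ or a descendant of $e$, and let $\psi_v$ be the sum of $\phi_a$ over the ports at or below $v$. Either $v$ is a port or all these paths contain $v$, so $\psi_v\le c_v$. Conditioned on $v\in R$, define

$$Y_v=\frac1{4s_v}\sum_{a\in R\text{ at or below }v}\frac{\phi_a}{q_a},\qquad m_v=\mathbb E[Y_v]=\frac{\psi_v}{4c_v}\le\frac14 .$$

We prove that $\mathbb E[\exp(Y_v)]\le1+2m_v$, by induction from the bottom of the tree.

Let $U$ be the set of highest descendants $u$ of $v$ with $q_u<q_v$. For $u\in U$ we have $c_u=\hat c_u\le\hat c_v/16$. Hence

$$s_u=C^{3/4}\hat c_u^{1/4}\le\tfrac12C^{3/4}\hat c_v^{1/4}\le \tfrac12 s_v .$$

Put $z_u=s_u/s_v$. For $0\le z\le1$ and $y\ge0$, the power series gives $\exp(zy)-1-zy\le z^2(\exp(y)-1-y)$. By induction,

$$\mathbb E[\exp(z_uY_u)]\le1+z_um_u+z_u^2m_u\le1+\tfrac32z_um_u .$$

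Given $v\in R$, the subtrees at the nodes of $U$ are independent, and $u$ is present with probability $q_u/q_v$. So $u$ contributes to $\mathbb E[\exp(Y_v)]$ a factor of at most

$$1+\frac32\cdot\frac{q_u}{q_v}z_um_u\le\exp\Big(\frac32\cdot\frac{\psi_u}{4c_v}\Big).$$

Every port $a$ outside these subtrees is surely present and contributes the factor $\exp(\phi_a/(4c_v))$. The product is at most $\exp(3m_v/2)$. This is at most $1+2m_v$ because $m_v\le1/4$, which completes the induction.

Finally, $(y-A/4)^+\le\exp(-A/4)(\exp(y)-1)$ for $y\ge0$. Therefore

$$\mathbb E\big[(\Phi_e-As_e)^+\big]\le q_e\cdot4s_e\cdot\frac{2m_e}{16h}=\frac{\phi(e)}{8h}.$$

Sum over $e$, using $\sum_e\phi(e)\le h|\phi|$. ∎

The second lemma bounds correlations. It is the reason for adding $|V_e|$ to the capacities.

**Lemma 4.** *Let $a$ be a port, and let $S$ be a set of ports attached to distinct leaves. Then*

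$$\sum_{b\in S}\frac{\Pr(a,b\in R)}{q_aq_b}\le4C^{3/4}|S|^{1/4}.$$

*Proof.* The term for $b$ equals $1/q_z$, where $z$ is the lowest common ancestor of $a$ and $b$. Order $S$ by the position of $z$, lowest first. For $j\ge2$, the node $z$ of the $j$th port has at least $j$ leaves of $T$ below it, so (1) gives $\hat c_z\ge j$. This also holds for $j=1$, since all capacities are at least 1. The sum is thus at most $C^{3/4}\sum_{j\le|S|}j^{-3/4}$. ∎

## 3 Convex Programming on a Sample

This section describes one *phase* of the algorithm. A phase receives:

* a threshold $\theta\ge1$, and edge lengths $x_e\ge0$ with $x_e+1/h\le6\theta$;
* a set of *live* demands, each with a path of length less than $\theta$;
* a cap $\tau$ on penalties.

The live demands are not stored. They are specified by a test that can be applied to a stream update.

Each half of a live demand is assigned to a port with that path, and we create ports only for such paths. For a demand with ports $a$ and $b$, let $\omega_{ab}$ be the minimum of its penalty and $\tau$. Let $d_a=\sum_b\omega_{ab}$. We will choose $\kappa\ge\max_a d_a$. Write $\operatorname{uncut}(B)$ for the total $\omega$-weight of the live demands not cut by $B$.

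### 3.1 A Primal-Dual Process Inside a Block

Fix $L=O(\log n)$ so that $2^L$ is at least twice the sum of all penalties. Then $\sum_a2^{-L}d_a\le1$. Suppose that each port has *counters*

$$d_a=D_a(0)\ge D_a(1)\ge\dots\ge D_a(L)\ge0 .$$

The counters determine the following process in every block.

**Algorithm 1: The process in a block $R$.**

1. Set $x^R\leftarrow x$. All ports of $R$ are *open*.
2. For $t=0,\dots,L$, and for each open port $a$ in a fixed order, *offer* $2^{t-L}D_a(t)/q_a$ units of flow to $a$, in pieces of size at most 1. For a piece of size $\delta$:
   * If $x^R(P_a)\ge2\theta$, *close* $a$ and discard the rest of its offer.
   * Otherwise *accept* the piece, and for every $e\in P_a$ set
   $$x^R_e\leftarrow x^R_e+\Big(x^R_e+\frac1h\Big)\frac{\delta}{As_e}.$$

An update at most doubles $x_e^R+1/h$, so this quantity remains at most $6\theta$.

Let $\beta_a(t)$ be the probability that $a$ is open at the start of step $t$, given $a\in R$. It depends only on the counters for earlier steps. We would like $D_a(t)$ to equal the weight from $a$ to open ports. Define this weight, and the error of the counters, by

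$$Z_a(t)=\sum_b\omega_{ab}\beta_b(t),\qquad \eta_a=\max_t|D_a(t)-Z_a(t)|,\qquad\eta=1+\sum_a\eta_a .$$

The analysis uses the following flow on the live demands:

$$y_{ab}=\omega_{ab}\sum_{t=0}^L2^{t-L}\beta_a(t)\beta_b(t)\le2\omega_{ab},\qquad F=\sum_{ab}y_{ab}.$$

**Output of a Phase.** Let $\bar x_e$ be the expected final value of $x^R_e$, given $e\in R$. Once the counters are known, we can simulate any block without reading the stream. Each conditioning event has probability at least $1/C$. So we can estimate all $\bar x_e$ and $\beta_a(L)$ to any inverse-polynomial accuracy, with high probability, by generating polynomially many fresh blocks one at a time. From these estimates we obtain:

* new lengths $x'$ with $\bar x_e\le x'_e\le6\theta-1/h$ and $\sum_ec_e(x'_e-\bar x_e)\le1/A$;
* a set $X$ containing every port with $\beta_a(L)\le1/2$ and none with $\beta_a(L)>3/4$.

The phase returns $x'$ and *buys* the edge set $B$ given by Lemma 2 for $X$ and the prices $d_a$.

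We keep $O(\log n)$ bits of each number and round lengths upward. The resulting errors are polynomially small and are absorbed by the term 1 in $\eta$, so we ignore them.

**Lemma 5.** *For any counters, and any set $B^*$ of tree edges:*

$$\begin{aligned}
\text{(a)}\quad&\sum_ec_e(x'_e-x_e)\le 6\theta(F+\eta)/A;\\
\text{(b)}\quad&F\le2\operatorname{uncut}(B^*)+3A\sum_{e\in B^*}c_e\log\frac{x'_e+1/h}{x_e+1/h}+2\eta;\\
\text{(c)}\quad&c(B)+\operatorname{uncut}(B)\le52(F+\eta).
\end{aligned}$$

*Proof.* Let $g_a$ be the expected flow accepted by $a$, counting zero when $a\notin R$. The expected flow offered to $a$ is $\sum_t2^{t-L}\beta_a(t)D_a(t)$, which is within $2\eta_a$ of $\sum_by_{ab}$.

Only the last offer to $a$ can be partly discarded. Unless it is the offer of step 0, it is at most twice the previous offer, which was fully accepted. Hence

$$g_a\le\sum_by_{ab}+2\eta_a,\qquad\sum_by_{ab}\le3g_a+2^{-L}d_a+2\eta_a. \tag{2}$$

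(a) An accepted piece of size $\delta$ raises $\sum_{e\in R}As_ex_e^R$ by at most $\delta(x^R(P_a)+1)\le3\theta\delta$. Take expectations and use $q_es_e=c_e$ and (2):

$$A\sum_ec_e(\bar x_e-x_e)\le3\theta\sum_ag_a\le6\theta(F+\eta-1).$$

Replacing $\bar x$ by $x'$ adds at most 1 to the left side.

(b) Since $1+z\ge2^z$ on $[0,1]$, the flow accepted through $e$ in a block is at most $As_e\log\frac{x^R_e+1/h}{x_e+1/h}$. By Jensen's inequality,

$$\sum_{a:\,e\in P_a}g_a\le Ac_e\log\frac{x'_e+1/h}{x_e+1/h}.$$

Each demand cut by $B^*$ has a port whose path meets $B^*$. To bound the flow on these demands, sum the second inequality of (2) over such ports. The other demands carry at most $2\operatorname{uncut}(B^*)$.

(c) Let $\phi$ be a maximizer in Lemma 2, and define $\Phi_e$ as in Lemma 3. At the end of the process, let $\xi_e=\min\{1,(x^R_e-x_e)/\theta\}$. The path of a closed port has grown from length below $\theta$ to length at least $2\theta$, so $\xi(P_a)\ge1$. A port $a\in X$ is present and closed with probability at least $q_a/4$. Hence

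$$\frac{|\phi|}4\le\mathbb E\sum_{e\in R}\xi_e\Phi_e\le\mathbb E\sum_{e\in R}As_e\xi_e+\mathbb E\sum_e(\Phi_e-As_e)^+\le6(F+\eta)+\frac{|\phi|}8,$$

by (a) and Lemma 3. So $|\phi|\le48(F+\eta)$. By Lemma 2, this bounds $c(B)$ plus the weight of the uncut demands with a port in $X$. A demand with neither port in $X$ has $y_{ab}\ge\omega_{ab}/4$, so these demands weigh at most $4F$ in total. ∎

### 3.2 Computing the Counters

**Lemma 6.** *Suppose that at most $N\Delta$ demands are live, where $1\le\Delta\le n$. In each of the following cases, we can construct ports and counters with $\eta\le N/\log n$, in polynomial time and with probability $1-O(1/\log n)$.*

1. *If $\Delta\ge\log^{128}n$ and $\tau=\Delta^{-31/32}$, three passes and $\tilde O(n)$ space suffice.*
2. *If $\tau=\infty$, one pass and $\tilde O(n\Delta)$ space suffice.*

*Proof.* We begin with the first case. Let $K=\Delta^{1/32}\ge\log^4n$, so that $\tau=K/\Delta$.

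*First pass.* For each upward path $P$, count the number $m_P$ of live halves equal to $P$. Create $\lceil m_P/\Delta\rceil$ ports for it, numbered from zero. There are at most $3N$ ports in all.

Give each $v\in V$ an independent uniform label $\zeta_v\in[0,1)$. If the half of demand $uv$ at $u$ is $P$, assign it to port number $\lfloor\zeta_v\lceil m_P/\Delta\rceil\rfloor$ of $P$. By the Chernoff bound, with high probability no port has more than $2\Delta$ demands. Then $d_a\le2K$, and we take $\kappa\in[2K,32K)$. Note that the neighbors of a port are attached to distinct leaves.

Now draw groups $\mathcal R_1,\dots,\mathcal R_L$, each of $M=\lceil C^{3/4}\Delta^{-5/8}\rceil$ independent blocks. Call a port a *pivot* if it lies in one of these blocks. Since $\Delta\le C$, we have $Mq_a=O(K\Delta^{-5/8})$. We store the nonempty port lists of the blocks. Their expected total length is $O(NLK\Delta^{-5/8})=O(N/\log n)$.

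Define the counters of all ports, for $t=1,\dots,L$ in turn, by

$$\hat Z_a(t)=\sum_b\omega_{ab}\frac{n_b(t)}{Mq_b},\qquad D_a(t)=\min\{D_a(t-1),\hat Z_a(t)\}. \tag{3}$$

Here $n_b(t)$ is the number of blocks of $\mathcal R_t$ in which $b$ is present and open at the start of step $t$.

*Second pass.* Compute every $d_a$, and recover the live demands that join two pivots. A demand $ab$ does so with probability at most $(LM)^2q_aq_b+LM\Pr(a,b\in R)$. Apply Lemma 4 to the neighbors of each port. The expected number of such demands is

$$O\big(N\Delta\cdot L^2K^2\Delta^{-5/4}+N\cdot LK^2\Delta^{-5/8}\Delta^{1/4}\big)=O(N/\log n).$$

By Markov's inequality, these demands and the port lists fit in $\tilde O(n)$ space with probability $1-O(1/\log n)$.

Only pivots $b$ contribute to (3), and the sampled blocks use only the counters of pivots. So, by induction on $t$, the stored data determines the counters of all pivots and all the numbers $n_b(t)$.

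*Third pass.* The numbers $n_b(t)$ are now known, so each $\hat Z_a(t)$ is a sum over the stream. Compute these $\tilde O(n)$ sums.

*Accuracy.* Condition on the ports and on $\mathcal R_1,\dots,\mathcal R_{t-1}$. This fixes all counters before step $t$. Then $\hat Z_a(t)$ is an average of $M$ independent variables with mean $Z_a(t)$. By Lemma 4, its variance is at most

$$\frac1M\sum_{b,b'}\omega_{ab}\omega_{ab'}\frac{\Pr(b,b'\in R)}{q_bq_{b'}}\le\frac{\tau^2\cdot2\Delta\cdot4C^{3/4}(2\Delta)^{1/4}}M\le10K^2\Delta^{-1/8}=\frac{10}{K^2}.$$

Since $Z_a(t)$ is nonincreasing in $t$ and $Z_a(0)=d_a$, we have $\eta_a\le\max_{t\ge1}|\hat Z_a(t)-Z_a(t)|$. Hence $\mathbb E[\eta]=O(NL/K)=O(N/\log^3n)$, and Markov's inequality completes the first case.

In the second case, recover all live demands. Give each half its own port, and let $\kappa=\operatorname{poly}(n)$ be large enough. Evaluate (3) directly with a large polynomial $M$, generating the blocks one at a time. Then $\eta\le2$ with high probability. ∎

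## 4 Multipass Algorithms

### 4.1 min-disagree with Arbitrary Weights

We now combine phases to obtain the main result.

**Theorem 7.** *For every integer $1\le k\le(\log\log n)^2$, there is a polynomial-time dynamic stream algorithm that uses $\tilde O(n)$ space and $O(k\log\log n)$ passes. With high probability, it returns an $O(\log n\,(\log\log n)^2/k)$-approximate clustering for* min-disagree *with arbitrary weights.*

Let $\Delta_1=n$ and $\Delta_{j+1}=\Delta_j^{63/64}$. Let $J=O(\log\log n)$ be the first index with $\Delta_J<\log^{128}n$. Set

$$\tau_0=0,\qquad \tau_j=\Delta_j^{-31/32}\ \ (1\le j<J),\qquad\tau_J=\infty .$$

Note that $\tau_{j+1}\ge2\tau_j$. The algorithm makes $k$ *runs* of $J$ phases each. The threshold rises slowly from run to run, as in multiplicative-weight flow algorithms (Fleischer, 2000). The lengths are never reset.

**Algorithm 2: Multicut with penalties on $T$.**

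1. Set $x\leftarrow0$.
2. For $i=1,\dots,k$, let $\theta_i=2^{i/A}$ and $B_i\leftarrow\emptyset$, and do the following.
   * For $j=1,\dots,J$: call a demand live if its path has length less than $\theta_i$, it is not cut by $B_i$, and its penalty exceeds $\tau_{j-1}$. Execute a phase with parameters $\theta_i,\tau_j,\Delta_j$. Set $x\leftarrow x'$, and add the bought edges to $B_i$.
   * Using Lemma 2 with infinite prices, add to $B_i$ a cheapest set meeting every upward path of length at least $\theta_i/2$.
3. Return $B_1,\dots,B_k$.

**Lemma 8.** *Assume (1). With probability $1-o(1)$, at most $N\Delta_j$ demands are live in phase $j$ of every run, and $\min_i\operatorname{cost}(B_i)=O((1+A^2/k)N)$.*

*Proof.* Consider any initial sequence of successful phases. We first claim that, summed over these phases,

$$\sum(F+\eta)=O\big((k+A^2)N\big). \tag{4}$$

To see this, sum Lemma 5(b) with the set $B^*$ from (1), and bound the three terms in turn.

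* Suppose that a demand with penalty $\pi$ is last live in phase $j$ of a run. Its capped penalties in that run sum to at most $2\tau_{j-1}+\pi\le3\pi$. So the terms $\operatorname{uncut}(B^*)$ contribute $O(kN)$.
* For each edge, the logarithms telescope to at most $\log(6\theta_kh)=O(A+k/A)$. They contribute $O((A^2+k)N)$.
* There are $O((\log\log n)^3)$ phases, so $\sum\eta=O(N)$.

This proves (4).

Next we bound the number of live demands, by induction. In phase 1 of a run there are at most $n^2\le N\Delta_1$. A demand that is live in phase $j+1$ was live in phase $j$, had capped penalty $\tau_j$ there, and was not cut. By Lemma 5(c) and (4), the number of such demands is at most

$$52(F+\eta)/\tau_j\le N\log n\cdot\Delta_j^{31/32}\le N\Delta_{j+1}.$$

So Lemma 6 applies to each phase in turn. By a union bound, all phases succeed with probability $1-o(1)$.

It remains to bound the cost. Let $\Gamma_i$ be the sum of $F+\eta$ over run $i$, and let $\operatorname{vol}_i=\sum_ec_ex_e$ at the end of that run. Any feasible flow on paths of length at least $\theta_i/2$ has value at most $2\operatorname{vol}_i/\theta_i$. By Lemma 2, this also bounds the capacity of the last set added to $B_i$.

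A demand not cut by the final $B_i$ has length less than $\theta_i$ throughout the run. It is therefore live in the first phase whose cap is at least its penalty. In that phase, Lemma 5(c) counts its full penalty. Together with Lemma 5(a), this gives

$$\operatorname{cost}(B_i)\le52\Gamma_i+\frac{2\operatorname{vol}_i}{\theta_i}\le52\Gamma_i+\frac{12}A\sum_{i'\le i}2^{-(i-i')/A}\,\Gamma_{i'} .$$

Since $\sum_{d\ge0}2^{-d/A}\le2A$, we get $\sum_i\operatorname{cost}(B_i)\le76\sum_i\Gamma_i$. Now apply (4) and divide by $k$. ∎

*Proof of Theorem 7.* Construct $O(\log n)$ independent trees by Lemma 1. Run Algorithm 2 in parallel for every tree and every guess $\Lambda$, abandoning any copy that exceeds the bounds assumed or promised by Lemma 6. This produces polylogarithmically many partitions. In one more pass, compute the disagreement of each exactly, and return the best.

With high probability, some tree satisfies Lemma 1 and its copy with the correct guess satisfies Lemma 8. Undoing the scaling, the disagreement of the output is

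$$O\big((1+A^2/k)\log n\big)\cdot(\textsf{min-disagree}(G)+1/n),$$

where $A=O(\log\log n)$. If the optimum is at least 1, this is the claimed bound. If the optimum is zero, the bound is less than 1, so the output has zero disagreement. ∎

### 4.2 Applications

**Corollary 9.**

1. *For every $j\ge0$, the approximation factor $O(\log n\,(\log\log n)^2)$ can be achieved in $3j+3$ passes and $\tilde O(n^{1+(63/64)^j})$ space.*
2. *Theorem 7 holds for minimum multicut when both the edges and the terminal pairs are inserted and deleted.*
3. *Theorem 7 holds in MapReduce, with rounds in place of passes. An input with $m$ edges uses $O(1+m/n)$ machines, each with $\tilde O(n)$ memory.*

*Proof.* For the first part, take $k=1$. If $j+1<J$, end the schedule at phase $j+1$, with cap $\infty$ and the second case of Lemma 6.

For the second part, make each terminal pair a demand whose penalty is $n$ times an upper bound on the total edge weight. An approximate solution must then cut every demand. The algorithm treats demands and positive edges separately, so a pair may be both.

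For the third part, observe that each pass computes a linear sketch of size $\tilde O(n)$, specified by $\tilde O(n)$ stored bits. Each machine sketches its own edges. The coordinates are divided evenly among the $O(n)$ machines, summed, and sent to a coordinator. The coordinator distributes its new state by the reverse procedure. This takes $O(1)$ rounds per pass. ∎

## 5 Lower Bounds

We now show that the number of passes in Theorem 7 with $k=1$ is optimal. The notation in this section is independent of the earlier sections.

**Theorem 10.** *There is a constant $c_0$ such that the following holds whenever $\alpha,p\ge1$ and $n^{64^{-p}}\ge c_0\alpha p$. A $p$-pass dynamic stream algorithm that returns an $\alpha$-approximate clustering with probability at least $2/3$ requires $\Omega(n^{1+64^{-p}}/(\alpha p^2))$ bits, even for weights in $\{-1,0,1\}$.*

The hard distribution is a version of the *augmented hidden matrices* of Assadi, Behnezhad, Konrad, Naidu, and Sundaresan (2025), which extend the one-pass construction of Dark and Konrad (2020). We follow their round-elimination plan with two changes. The hidden bits are biased, so that a clustering reveals information about them. Also, we track information cost throughout, which avoids message compression.

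**The Communication Problem.** Let $r=2p$ and $1/\gamma=\lceil256\alpha r\rceil$. Let $s$ be a multiple of $1/\gamma$. Set $n_0=1$ and $n_j=b_jn_{j-1}$, where $b_j\ge(sn_{j-1})^7$ is a multiple of $s$.

We define distributions $\mu_j$ on tuples $(X,Y,Q,Z)$. The player who speaks first holds $X$, and the other player holds $Y$. The query $Q\in[n_j]\times[n_j]$ is given to neither player, and the bit $Z$ is its answer.

In $\mu_0$, the input $X$ is empty and $Y=Z$ equals 1 with probability $\gamma$. For $j\ge1$, write $b=b_j$ and $k=(1-\gamma)b$.

1. For each cell $c$ of a $b\times b$ array, draw $(X^c,Y^c,Q^c,Z^c)$ independently from $\mu_{j-1}$.
2. Draw a uniform sequence $\sigma=(e_1,\dots,e_k)$ of cells in distinct rows and columns. Let $O$ be the set of other cells in the $k\times k$ subarray that they span. Write $X_i,Y_i$ for $X^{e_i},Y^{e_i}$.
3. Set $X=(Y^c)_c$ and $Y=(\sigma,Y^O,X_1,\dots,X_k)$, where $Y^O=(Y^c)_{c\in O}$.
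4. Draw $J$ uniformly from $[k]$. Set $Q=(e_J,Q^{e_J})$ and $Z=Z^{e_J}$.

Given $(X,Y)$, the query is uniform over $(1-\gamma)^jn_j$ *special pairs*, which form a matching. Each special pair carries a bit. These bits are independent and equal 1 with probability $\gamma$. By induction, either input can be written with $n_j^3$ bits.

Let $\Pi$ be the transcript of a protocol, including its public randomness. The *information cost* of the protocol is $I(X;\Pi\mid Y)+I(Y;\Pi\mid X)$, which is at most the number of bits sent. Its *advantage* is the maximum of $\mathbb E[(Z-\gamma)g(\Pi,Q)]$ over functions $g$ with values in $[0,1]$.

**Lemma 11.** *Suppose that a $j$-message protocol for $\mu_j$ has information cost at most $C$, and let $\epsilon=\sqrt C/(\gamma b)$. Then there is a $(j-1)$-message protocol for $\mu_{j-1}$ whose information cost is at most $C/k+2\epsilon n_{j-1}^3+2$, and whose advantage is smaller by at most $\epsilon$.*

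*Proof.* We repeatedly use the fact that $I(U;U'\mid D)\le I(U;U'\mid D,D')$ when $U$ and $D'$ are independent given $D$.

Let $M$ be the first message together with the public randomness. Following the direct-sum argument of Barak et al. (2013), let

$$W=(\sigma,J,Y^O,Y_{<J},X_{>J}).$$

The tuple in cell $e_J$ has distribution $\mu_{j-1}$ and is independent of $W$.

*The first message says little about cell $e_J$.* Let $S$ be the set of cells that share no row or column with any $e_i$, $i\ne J$. Then $|S|=(\gamma b+1)^2$ and $S\cap O=\emptyset$. Given $J$ and the cells $e_i$ with $i\ne J$, the cell $e_J$ is uniform in $S$. The pair $(\sigma,J)$ is independent of $(X,M)$.

For a fixed $S$ and $c\in S$, let $\iota_c=I(Y^c;M\mid Y^{\overline S})$, where the bar denotes the complement. Let $S'=S\setminus\{e_J\}$. Since the cells are independent,

$$(|S|-1)\,\mathbb E[\iota_{e_J}]=\mathbb E\sum_{c\in S'}\iota_c\le I(Y^{S'};M\mid\sigma,J,Y^{\overline{S'}})\le I(X;M\mid Y)\le C .$$

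The second inequality follows from the chain rule. Indeed, $S'$ avoids $O$ and every $e_i$, and given $\sigma$ and the $Y_i$, the $X_i$ are independent of $(X,M)$.

Conditioning additionally on $Y^{\overline S}$ now gives

$$I(Y_J;M\mid W)\le\mathbb E[\iota_{e_J}]\le\epsilon^2 .$$

Given $(Y_J,W)$, the rest of the tuple in cell $e_J$ is independent of $M$. By Pinsker's inequality, the joint law of this tuple and $(W,M)$ is within total variation distance $\epsilon$ of the product of their laws.

*The new protocol.* The players treat their inputs as $(X_J,Y_J)$ and publicly sample $(W,M)$ from its marginal law. The holder of $Y_J$ privately samples $X$ and the first speaker's private coins, conditioned on $(W,M,Y_J)$. If that event has probability zero, the choice is arbitrary. The holder of $X_J$ privately samples $X_{<J}$ given $Y_{<J}$, and then knows $Y$. They continue the old protocol from its second message.

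These sampling rules are the true conditional laws in the old protocol. So the joint law of the tuple and $(W,\Pi)$ is within $\epsilon$ of its old value. Since $W$ determines $e_J$, the advantage drops by at most $\epsilon$.

*Its information cost.* Under the old law, the chain rule gives

$$\begin{aligned}
I(Y_J;W,\Pi\mid X_J)&\le\frac1k\sum_iI(Y_i;\Pi\mid Y,Y_{<i})\le\frac1kI(X;\Pi\mid Y),\\
I(X_J;W,\Pi\mid Y_J)&\le\frac1k\sum_iI(X_i;\Pi\mid X,\sigma,X_{>i})\le\frac1kI(Y;\Pi\mid X).
\end{aligned}$$

If two joint laws are within distance $\epsilon$, then the conditional entropies of an $\ell$-bit variable under them differ by at most $\epsilon\ell+1$. To see this, write both laws as mixtures with a common component of weight $1-\epsilon$, and condition on the bit that selects the component. The pair $(X_J,Y_J)$ has the same law in both experiments. So each left side above changes by at most $\epsilon n_{j-1}^3+1$. ∎

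**Corollary 12.** *An $r$-message protocol for $\mu_r$ that sends at most $sn_r$ bits has advantage less than $\gamma/16$.*

*Proof.* Apply Lemma 11 for $j=r,\dots,1$, and let $C_j$ be the information cost at level $j$. Recall that $s\ge1/\gamma\ge256r$. As long as $C_j\le2sn_j$, the loss at level $j$ is

$$\epsilon_j\le s\sqrt{2sn_{j-1}/b_j}\le\sqrt2\,s^{-2}n_{j-1}^{-3},$$

and hence $C_{j-1}/n_{j-1}\le C_j/((1-\gamma)n_j)+4$. By induction, $C_j/n_j\le(s+4r)/(1-\gamma)^r\le2s$ at every level. A protocol with no messages has advantage zero on $\mu_0$. So the original advantage is at most $\sqrt2\,r/s^2<\gamma/16$. ∎

*Proof of Theorem 10.* We first turn a sample of $\mu_j$ into a bipartite graph with $n_j$ vertices on each side. One player inserts edges, and the other deletes a subset of them. Each uses only their own input. We define the construction for both choices of inserting player.

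At level 0 there is one possible edge. If the holder of $Y$ inserts, the edge is inserted when $Z=1$, and nothing is deleted. Otherwise the edge is always inserted, and it is deleted when $Z=0$.

At level $j$, each cell stands for an $n_{j-1}\times n_{j-1}$ submatrix of the adjacency matrix. The holder of $X$ acts in every cell $c$ as the holder of $Y^c$ would. The holder of $Y$ acts as follows:

* In cell $e_i$, it acts as the holder of $X_i$ would.
* In a cell of $O$, it knows the other player's edge set and uses the same set, so no edges remain.
* In every other cell, it inserts all edges if it is the inserter, and does nothing otherwise.

Every deletion is legal. By induction, the final graph contains every special pair whose bit is 1. Its other edges are covered by at most $2j\gamma n_j$ vertices, namely those in the rows and columns left unused at each level.

Take $j=r$, with the first speaker inserting. Replace each vertex by $1/\gamma$ copies, and each edge by a complete bipartite graph of edges of weight $-1$. The first speaker also inserts a center node, joined to every copy with weight $+1$. If the bipartite graph has a vertex cover of size $\nu$, then isolating the copies of the cover gives a clustering of cost $\nu/\gamma$.

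Given the output clustering, let $U$ be the set of vertices with at least half of their copies outside the center's cluster. Let $u$ be the number of edges of the bipartite graph that miss $U$. The clustering costs at least $|U|/(2\gamma)+u/(4\gamma^2)$. So an $\alpha$-approximation has

$$|U|\le2\alpha\nu,\qquad u\le4\alpha\gamma\nu .$$

The players simulate the algorithm with $r-1$ messages, and the last message is $U$.

Let $n^*=(1-\gamma)^rn_r\ge n_r/2$ be the number of special pairs. With probability at least $1/2$, the algorithm succeeds and the number of special pairs with bit 1 lies in $[\gamma n^*/2,\,2\gamma n^*]$. In that event we may take $\nu\le8r\gamma n^*$, so $|U|\le n^*/16$ and $u\le\gamma n^*/8$. At least $\gamma n^*/4$ special pairs with bit 1 then meet $U$.

Let $g=1$ if $|U|\le n^*/16$ and $Q$ meets $U$, and let $g=0$ otherwise. Then $\mathbb E[Zg]\ge\gamma/8$ and $\mathbb E[g]\le1/16$, so the advantage is at least $\gamma/16$. By Corollary 12, the protocol sends more than $sn_r$ bits. Since $U$ takes only $2n_r$ bits, the algorithm uses $\Omega(sn_r/r)$ space.

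It remains to choose the parameters. Let $s$ be the largest multiple of $1/\gamma$ with $3s^{8^r}\le n$. By hypothesis, $s$ exists and is $\Omega(n^{64^{-p}})$. Taking every $b_j=(sn_{j-1})^7$ gives $n_r=s^{8^r-1}$, so the instance has $2n_r/\gamma+1\le n$ nodes. Now increase $b_r$ as far as this inequality allows, and pad with isolated nodes. Then $n_r=\Omega(\gamma n)$, and the space is $\Omega(s\gamma n/r)=\Omega(n^{1+64^{-p}}/(\alpha p^2))$. ∎

For $\alpha\le2^{(\log n)^{1-\epsilon}}$ and $p\le(\epsilon/12)\log\log n$, this bound exceeds $n\operatorname{polylog}n$.

## A Decomposition Trees in Small Space

We prove Lemma 1. The argument is that of Räcke (2008), arranged so that trees are generated one at a time.

Compute the sparsifier $H$. Add edges to make it connected, and raise weights so that each is at least $n^{-3}$. This adds at most $1/n$ to the total weight. Let $m=\tilde O(n)$ be the number of edges of $H$, and let $w_H$ denote their weights.

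**One Tree.** We use the following theorem of Fakcharoenphol, Rao, and Talwar (2004). An $n$-point metric $d$ with polynomial aspect ratio has a random hierarchy of $O(\log n)$ nested partitions, from singletons up to $\{V\}$, with two properties:

* Clusters at level $i$ have diameter at most $2^i$.
* If $i(u,v)$ is the lowest level at which $u\ne v$ share a cluster, then $\mathbb E[2^{i(u,v)}]=O(\log n)\,d(u,v)$.

Their construction labels each point, at each level, by the first center in a random order that lies within a random radius of it. For a shortest-path metric on $H$, it therefore runs in $\tilde O(n)$ space, by handling one center at a time.

Given positive multipliers $\mu_g$ on the edges of $H$, with sum $U$, apply the theorem to the lengths $\ell_g=(\mu_g+U/m)/w_H(g)$. These have polynomial aspect ratio. Let $T$ be the tree of clusters, and let $c_e$ be the weight in $H$ of the cut $(V_e,V\setminus V_e)$.

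Choose a representative node in each cluster. Map each tree edge to a shortest path between the representatives of its ends. Let $\rho_g$ be the total capacity of the tree edges whose paths use $g$, divided by $w_H(g)$. An edge $uv$ of $H$ contributes to $c_e$ exactly when $e$ lies on the tree path from $u$ to $v$. Hence

$$\sum_g\mu_g\rho_g\le\sum_g\ell_gw_H(g)\rho_g\le4\sum_{uv\in H}w_H(uv)\,2^{i(u,v)} .$$

The right side has expectation $O(\log n)\cdot U$. By repeated trials, we find with high probability a tree for which $\sum_g\mu_g\rho_g=O(\log n)\cdot U$.

**The Distribution.** Start with $\mu_g=1$ for all $g$, and repeat the following until the trees have total weight 1.

1. Find a tree as above.
2. Give it weight $\lambda$, the smaller of $1/\max_g\rho_g$ and the weight still unassigned.
3. Multiply each $\mu_g$ by $1+\lambda\rho_g$.

Each iteration multiplies $U$ by at most $\exp(O(\lambda\log n))$, so $U$ remains polynomial in $n$. At the end $\mu_g\ge2^{\sum\lambda\rho_g}$, so the weighted average of $\rho_g$ is $O(\log n)$ for every $g$. Every iteration but the last doubles some multiplier, so there are $O(m\log n)$ iterations. We sample one tree with probability equal to its weight as the iterations proceed, and discard the rest.

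**The Two Guarantees.** If $B$ separates the ends of a positive edge, then that edge crosses the cut $(V_e,V\setminus V_e)$ for some $e\in B$. So the positive edges that are cut weigh at most $c(B)$. This proves the first part of the lemma.

For the second part, fix an optimal clustering. Let $B$ consist of the tree edges whose two representatives lie in different clusters. Then $B$ cuts every demand that the clustering cuts. The path of each edge of $B$ uses an edge $g$ of $H$ that the clustering cuts, so $c(B)\le\sum_{g\text{ cut}}w_H(g)\rho_g$. This has expectation $O(\log n)\cdot(\textsf{min-disagree}(G)+1/n)$, and Markov's inequality completes the proof. ∎
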